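\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sharp Thresholds for Common Drift Functions of\\ Two-Component Gibbs Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Johnson and Burbank showed that two conditional moment inequalities, with coefficients $j$ and $m$ such that $jm<1$, make a regular two-component Gibbs sampler geometrically ergodic under composition, random sequence scan and random scan. Their drift function changes with the scan. We find how small $jm$ must be to guarantee one drift function for a whole family of scans, and hence stability when the scan is chosen from the past of the chain. We assume lower semicontinuous conditional densities and allow the drift function to be infinite on a null set. For the family of all random sequence scans, the threshold is exactly $8/9$. For random scans with selection probabilities in $[\epsilon,1-\epsilon]$, it is $4\epsilon(1-\epsilon)$ when $\epsilon\ge\epsilon_*\approx0.0212$, and an explicit smaller quantity otherwise. Above each threshold there is a smooth positive target for which a state-dependent scan tends to infinity almost surely. The same thresholds hold for the squared maximal correlation in place of $jm$.
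\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo (MCMC) simulation can be trusted only if the chain keeps returning to the region where its target has most of its mass. The usual certificate for this is a \emph{drift condition}. Consider the Gibbs sampler (GS) for a density $\pi(x,y)$, which moves by drawing from $\pi(x|y)$ and $\pi(y|x)$. The draws can be made in a fixed order, in a random order, or one per iteration with the component chosen at random. Under regularity conditions, Johnson and Burbank \cite[Theorem 5]{JB} obtain geometric ergodicity of all these samplers from one hypothesis: there are functions $f,g\ge1$ and constants $j,k,m,n>0$ with $jm<1$ such that
\begin{equation}\label{eq:fg}
E[f(X)|y]\le jg(y)+k,\qquad E[g(Y)|x]\le mf(x)+n,
\end{equation}
and the sublevel sets of $g$ are compact. For each randomized scan they exhibit a drift function $f+vg$, whose weight $v$ depends on the selection probability.

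Can this dependence be removed? One drift function for all the scans would keep the sampler stable under every rule for switching between them. Such a simultaneous drift condition is also a standard hypothesis in adaptive MCMC \cite{RR}. We determine how far the result of \cite{JB} can be strengthened in this direction. The two update orders and all their mixtures share a drift function when $jm<8/9$, and no larger constant will do. For the random scan we find the sharp constant for every compact interval of selection probabilities in $(0,1)$. The only regularity required is lower semicontinuity of the conditionals, and the drift functions are finite almost everywhere.

Fixed scans are by now well understood. Besides the qualitative comparisons in \cite{JB,JJN}, there are exact relations between the two-component $L^2$ rates \cite{QJ,Qin}, and spectral gaps are known to transfer between scans for any number of components \cite{CLM}. These results treat one kernel at a time. The closest positive result for families of kernels is due to Chimisov, {\L}atuszy\'nski and Roberts \cite{CLR}, who obtain a simultaneous drift condition for the random scan that is \emph{local} in the selection probabilities. The closest negative result is the transient adaptive GS of {\L}atuszy\'nski, Roberts and Rosenthal \cite[Example 3.1]{LRR}. Our counterexamples use their idea of favoring the update of the lagging component. Their target is a staircase with polynomial tails, on which the fixed scans are not geometrically ergodic. Controlled modifications of a Markov chain are also studied in \cite{Azar,Craiu}. We know of no earlier sharp threshold for either family of scans.

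Section \ref{sec:bg} sets up the samplers and the drift conditions. The thresholds are stated in Section \ref{sec:main}. Section \ref{sec:ex} describes the targets that prove sharpness, and a conjugate model in which both stability and escape occur. The remaining proofs are in the appendix.

\section{Background}\label{sec:bg}

\subsection{The Gibbs Sampler}

Let $\mathsf X$ and $\mathsf Y$ be Borel subsets of Euclidean spaces. Let $\pi$ be a probability density on $\mathsf Z=\mathsf X\times\mathsf Y$ with respect to a product of $\sigma$-finite measures, with positive and finite marginal densities $\pi_X,\pi_Y$. For functions on $\mathsf Z$, the symbols $E$ and $\|\cdot\|_r$ refer to $\pi$. The kernels that update $X$ and $Y$ act by $P_XH=E[H|y]$ and $P_YH=E[H|x]$. The random sequence scan (RQGS) and the random scan (RSGS) have kernels
\[
P_{RQGS,q}=qP_XP_Y+(1-q)P_YP_X,\qquad P_{RSGS,p}=pP_X+(1-p)P_Y .
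\]
Here $q$ is the probability that $X$ is updated first. The values $q=1$ and $q=0$ give the two composition scans (CGS).

A \emph{state-dependent} scan replaces $q$ or $p$ by a measurable function of the current state. Such a scan need not preserve $\pi$. Our results concern its stability, and we make no claim about its limiting distribution.

\subsection{Common Drift Functions}

A \emph{common drift function} for kernels $\{P_p:p\in I\}$ is a $\pi$-integrable function $V:\mathsf Z\to[1,\infty]$ such that $\{V\le R\}$ is compact for all $R<\infty$ and, for some $\lambda\in(0,1)$ and $L<\infty$,
\begin{equation}\label{eq:drift}
P_pV(z)\le\lambda V(z)+L\qquad\text{for all }z\in\mathsf Z,\ p\in I.
\end{equation}
The set $\{V<\infty\}$ has full measure and is absorbing for every $P_p$. If a process $Z^{(t)}=(X^{(t)},Y^{(t)})$ starts at a point $z$ of this set and chooses each kernel by any rule based on its past, then
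\begin{equation}\label{eq:stable}
E\,V(Z^{(t)})\le\lambda^tV(z)+L/(1-\lambda).
\end{equation}
We say that a state-dependent scan \emph{escapes} if, from every starting point, it almost surely visits each compact set only finitely often. By \eqref{eq:stable} and Fatou's lemma, the kernels used by an escaping scan have no common drift function.

\section{Common Drift Functions for the Gibbs Sampler}\label{sec:main}

We ask how weak the dependence between $X$ and $Y$ must be to guarantee a common drift function (Q1) for the RQGS with all $q\in[0,1]$, and (Q2) for the RSGS with all $p\in[a,b]$. For $\gamma\in(0,1)$, we bound the dependence in either of two ways.
\begin{itemize}
\item[$(D_\gamma)$] Condition \eqref{eq:fg} holds for finite measurable $f,g\ge1$ with $jm\le\gamma$, and $\{y:g(y)\le R\}$ is compact for all $R$.
\item[$(C_\gamma)$] The squared maximal correlation of $X$ and $Y$ is at most $\gamma$. That is, $\|E[\phi(X)|y]\|_2^2\le\gamma\|\phi\|_2^2$ whenever $E\phi(X)=0$.
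\end{itemize}
The squared maximal correlation is the $L^2$ convergence rate of the CGS \cite{LWK,QJ}. Our regularity condition is the semicontinuity requirement of \cite{JB}.

\medskip
\noindent\emph{Assumption $\mathcal L$.} The conditional densities have versions such that $\pi(x|y)$ is lower semicontinuous in $y$ and $\pi(y|x)$ is lower semicontinuous in $x$.

\subsection{The Threshold for the Random Sequence Scan}

Our main result answers (Q1).

\begin{theorem}\label{thm:Q}
\begin{enumerate}
\item[(a)] Suppose that Assumption $\mathcal L$ holds, and that $(D_\gamma)$ or $(C_\gamma)$ holds for some $\gamma<8/9$. Then $\{P_{RQGS,q}:0\le q\le1\}$ has a common drift function.
\item[(b)] For every $\gamma\in(8/9,1)$ there is a smooth positive density on $[0,\infty)^2$ that satisfies Assumption $\mathcal L$, $(D_\gamma)$ and $(C_\gamma)$ and has the following property. For all sufficiently small $\epsilon\ge0$, the RQGS with $q=\epsilon$ on $\{x>y\}$ and $q=1-\epsilon$ on $\{x\le y\}$ escapes.
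\end{enumerate}
\end{theorem}

The escaping sampler redraws both components in every iteration. Only the order depends on the state.

To see where $8/9$ comes from, picture a staircase on which each new draw lies one unit above the other component with probability $r$, and one unit below it otherwise. If the smaller component is always updated first, the larger one gains $(2r-1)+r$ per iteration on average. This is positive for $r>1/3$. For $r<1/2$, exponential functions give $jm=4r(1-r)$, which equals $8/9$ at $r=1/3$. The harder half of the theorem is (a), which says that no target, in any dimension, is easier to destabilize than this one.

\subsection{The Threshold for the Random Scan}

Fix $0<a<b<1$. Put $p_*(s)=a$ for $s>0$ and $p_*(s)=b$ for $s\le0$. Call a bounded real random variable $S$ \emph{admissible} if
\begin{equation}\label{eq:adm}
E\big[p_*(S)Se^{S}\big]\le0\le E\big[(1-p_*(S))Se^{-S}\big],
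\end{equation}
and define
\[
\Gamma(a,b)=\inf\Big\{\frac1{Ee^{S}\,Ee^{-S}}: S\text{ admissible}\Big\}.
\]

\begin{theorem}\label{thm:S}
\begin{enumerate}
\item[(a)] Suppose that Assumption $\mathcal L$ holds, and that $(D_\gamma)$ or $(C_\gamma)$ holds for some $\gamma<\Gamma(a,b)$. Then $\{P_{RSGS,p}:a\le p\le b\}$ has a common drift function.
\item[(b)] For every $\gamma\in(\Gamma(a,b),1)$ there is a smooth positive density on $[0,\infty)^2$ that satisfies Assumption $\mathcal L$, $(D_\gamma)$ and $(C_\gamma)$, and for which the RSGS with $p=p_*(x-y)$ escapes.
\end{enumerate}
\end{theorem}

The threshold can be evaluated for all symmetric intervals and for all intervals of moderate odds ratio.

\begin{proposition}\label{prop:G}
Let $\kappa=b(1-a)/(a(1-b))$ and $h=\frac14\log\kappa$.
\begin{enumerate}
\item[(a)] We have $0<\Gamma(a,b)\le4\sqrt\kappa/(1+\sqrt\kappa)^2$, with equality on the right if $\kappa\le24$.
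\item[(b)] Let $[a,b]=[\epsilon,1-\epsilon]$, and let $\epsilon_*\approx0.0212$ be the value of $\epsilon$ at which $h\coth h=2$. If $\epsilon\ge\epsilon_*$, then $\Gamma=4\epsilon(1-\epsilon)$. If $\epsilon<\epsilon_*$, then
\[
\Gamma=\Big(\cosh h\cosh u-\frac uh\sinh h\sinh u\Big)^{-2}<4\epsilon(1-\epsilon),
\]
where $u>0$ solves $u\coth u=h\coth h-1$. As $\epsilon\to0$, $\Gamma\sim4e^2\epsilon^2\log^2(1/\epsilon)$.
\end{enumerate}
\end{proposition}

Compare this with what the functions $f+vg$ of \cite{JB} give. For the RSGS, \eqref{eq:fg} bounds the coefficients of $f$ and $vg$ after one step by $(1-p)(1+vm)$ and $p(j+v)/v$. One $v$ makes both smaller than $1$ throughout $[a,b]$ exactly when $jm<1/\kappa$. For the RQGS the coefficients are $(1-q)(j+v)m$ and $qj(1+vm)/v$, and the condition on $[0,1]$ is $jm<(1-jm)^2$.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Family & Range obtained from $f+vg$ & Sharp threshold\\
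\hline
RQGS, $q\in[0,1]$ & $jm<(3-\sqrt5)/2\approx0.382$ & $8/9$\\
RSGS, $p\in[1/4,3/4]$ & $jm<1/9$ & $3/4$\\
RSGS, $p\in[1/10,9/10]$ & $jm<1/81$ & $9/25$\\
\hline
\end{tabular}
\end{center}

For $jm$ near $1$, the selection probability may range over any closed interval inside $|p-\frac12|<\frac12\sqrt{1-jm}$, whereas the linear combinations give a width of order $1-jm$. The thresholds are worst-case statements, so a particular target above a threshold may still have a common drift function. We do not treat the case of equality.

\section{Examples}\label{sec:ex}

\subsection{An Exponential Ridge}\label{sec:ridge}

Let $w$ be the density of a bounded random variable plus an independent $N(0,\sigma^2)$ variable. Put $Z_\pm=\int e^{\pm s}w(s)\,ds$ and $A=3\int(e^{2s}+e^{-2s})w(s)\,ds$. On $[0,\infty)^2$, consider
\begin{equation}\label{eq:ridge}
\pi(x,y)\propto e^{-x-y}w(x-y)+Ae^{-3x-3y}.
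\end{equation}
Far from the origin the first term dominates near the diagonal, and the GS moves like a random walk. The second term keeps the boundary from raising the maximal correlation.

\begin{lemma}\label{lem:ridge}
The density \eqref{eq:ridge} satisfies Assumption $\mathcal L$, $(D_\gamma)$ and $(C_\gamma)$ with $\gamma=1/(Z_+Z_-)$.
\end{lemma}

Part (b) of each theorem is obtained from a suitable choice of $w$.

\subsection{A Uniform--Pareto Model}

Let $Y$ have density $\alpha y^{-\alpha-1}$ on $[1,\infty)$, where $\alpha>0$. Given $Y$, let $X_1,\dots,X_N$ be independent and uniform on $[0,Y)$. Put $M=\max\{1,X_1,\dots,X_N\}$. Given $X$, the variable $\log(Y/M)$ is exponential with rate $N+\alpha$. Assumption $\mathcal L$ holds when the indicators in the conditional densities are written with strict inequalities. The functions $f=M^{\alpha/2}$ and $g=y^{\alpha/2}$ satisfy \eqref{eq:fg} with
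\[
j=\frac N{N+\alpha/2},\qquad m=\frac{N+\alpha}{N+\alpha/2},\qquad jm=1-\frac{\alpha^2}{(2N+\alpha)^2}<1.
\]
By Theorem \ref{thm:Q}, all random sequence scans share a drift function if $N<\alpha$.

If $N>(e-1)\alpha$, the two composition scans have no common drift function. To see this, let $U=\max\{\log Y,\log M+1/N\}$, and update $X$ first exactly when $U=\log Y$. Let $\xi_1,\xi_2$ be independent standard exponential variables driving the two draws. According as $X$ or $Y$ is updated first, the increment of $U$ is at least
\[
-\frac{\xi_1}N+\max\Big\{\frac1N,\frac{\xi_2}{N+\alpha}\Big\}
\qquad\text{or}\qquad
-\frac1N+\frac{\xi_1}{N+\alpha}+\frac{(1-\xi_2)_+}N .
\]
The first has positive mean. The second has mean $1/(N+\alpha)-(1-e^{-1})/N>0$. By the strong law for martingale differences with bounded variances, $U\to\infty$ almost surely. So this scan escapes.

\section{Appendix}

\subsection{Preliminaries}

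The first lemma reduces $(D_\gamma)$ and $(C_\gamma)$ to a single inequality. Its main step is the Schur test. The link between drift conditions and the essential spectrum that underlies it is well known; see \cite{Wu}.

\begin{lemma}\label{lem:corr}
Suppose that Assumption $\mathcal L$ and one of $(D_\gamma)$, $(C_\gamma)$ hold. For each $\rho>\sqrt\gamma$ there is $B<\infty$ such that all bounded nonnegative functions $\phi(x),\psi(y)$ satisfy
\[
E[\phi\psi]\le\rho\|\phi\|_2\|\psi\|_2+B\|\phi\|_1\|\psi\|_1 .
\]
\end{lemma}

\begin{proof}
Under $(C_\gamma)$, take $B=1$. Assume $(D_\gamma)$, and normalize $\|\phi\|_2=\|\psi\|_2=1$. For $R'\ge R$, the Cauchy--Schwarz and Markov inequalities give
\begin{align*}
E[\phi\psi;f>R,g>R]^2&\le E[\phi^2g/f;f>R]\,E[\psi^2f/g;g>R]\le(m+n/R)(j+k/R),\\
E[\phi\psi;f\le R,g>R']^2&\le E[\phi^2;f\le R,g>R']\le(mR+n)/R'.
\end{align*}
It remains to treat $\{g\le R'\}$. If $y_i\to y$, then $(\pi(x|y)-\pi(x|y_i))_+\to0$ for each $x$. By dominated convergence, $\pi(\cdot|y_i)\to\pi(\cdot|y)$ in $L^1$. Put $K(x,y)=\pi(x|y)/\pi_X(x)$. The family $\{K(\cdot,y):g(y)\le R'\}$ is thus compact in $L^1(\pi_X)$, and hence uniformly integrable. Given $\eta>0$, choose $B$ so that $\Pr(K>B\,|\,y)\le\eta^2$ whenever $g(y)\le R'$. Splitting according to whether $K>B$ gives
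\[
E[\phi\psi;g\le R']\le\eta+B\|\phi\|_1\|\psi\|_1 .
\]
Take $R$ large, then $R'$ large, then $\eta$ small, and add the three bounds.
\end{proof}

The sharp constants enter through the next two pointwise inequalities. For $\nu\in[0,2]$ define
\[
D(\nu)=\tfrac13+\min\{2,(\nu^{-1}-\nu)/3\},\qquad D(0)=\tfrac73 .
\]

\begin{lemma}\label{lem:Q}
For all $R>0$ and $\nu_1,\nu_2\in[0,2]$,
\[
\Phi:=6\sqrt{2R}-4-4R+(\nu_2R-2)\log_2R-\nu_1D(\nu_1)+D(\nu_2)\big(2-\nu_1+2R(1-\nu_2)\big)\ge0 .
\]
\end{lemma}

\begin{proof}
Write $\nu=\nu_2$, $d=D(\nu)-\frac13$, $R=2s^2$ with $s>0$, and $c=4/\log2\in(5.77,5.78)$. Since $\nu_1D(\nu_1)\le(1+\nu_1-\nu_1^2)/3$,
\[
D(\nu)(2-\nu_1)-\nu_1D(\nu_1)\ge\tfrac13(1-\nu_1)^2+d(2-\nu_1)\ge G.
\]
Here we may always take $G=d-\frac34d^2$, and we may take $G=\frac13$ if $d\ge\frac23$. Therefore
\begin{equation}\label{eq:two}
\Phi\ge-6(s-1)^2+c(\nu s^2-1)\log s+s^2(1-\nu)(4d-\tfrac23)+G .
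\end{equation}

\emph{Case 1: $\nu\le3/10$.} Here $d>1$, and we take $G=\frac13$. Use $\log s\ge1+\log\frac{10}3-\frac{10}{3s}$ in the term $c\nu s^2\log s$, and $-\log s\ge1-s$ in the term $-c\log s$. This bounds \eqref{eq:two} below by a quadratic in $s$. Its constant term is $c-6+\frac13>0$, and its linear coefficient is at least $12-2c>0$. Since $c(1+\log\frac{10}3)>\frac{38}3$, its leading coefficient is at least
\[
-6+\tfrac{38}3\nu+(1-\nu)(4d-\tfrac23).
\]
This is positive if $d=2$. Otherwise it equals $-8+12\nu+\frac4{3\nu}+\frac43\nu^2$, which is positive because $12\nu+\frac4{3\nu}\ge8$.

\emph{Case 2: $\nu>3/10$.} Put $r=1/\nu\in[\frac12,\frac{10}3]$ and $z=\sqrt r$. Then $d=(r-1)(1+\nu)/3$, and we take
\begin{equation}\label{eq:Gform}
G=d-\tfrac34d^2=\tfrac23(r-1)-(r-1)^2\Big(\frac\nu3+\frac{(1+\nu)^2}{12}\Big).
\end{equation}
Substitute $s=tz$ in \eqref{eq:two} and use $(t^2-1)\log t\ge2(t-1)^2$. With $\tau=1/t-1$, this gives $\Phi/t^2\ge A_2\tau^2+2A_1\tau+A_0$, where
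\begin{align*}
A_2&=2c-6-c\log z+G,\\
A_1&=(6-c)(z-1)+c(z-1-\log z)+G,\\
A_0&=-6(z-1)^2+(r-1)(4d-\tfrac23)+G .
\end{align*}
It suffices to show that $A_2>0$ and $A_1^2\le A_2A_0$. By \eqref{eq:Gform} and $6/(z+1)^2\le3/(2z)\le\frac34(1+\nu)$,
\[
A_0=(r-1)^2\Big(\frac43+\nu-\frac{(1+\nu)^2}{12}-\frac6{(z+1)^2}\Big)\ge(r-1)^2\,\frac{6+\nu-\nu^2}{12}.
\]

Suppose that $r\ge1$. Then $A_0\ge(r-1)^2/2$. Also $0\le d<\frac43$, so $G\ge0$ and $A_2\ge2c-6-\frac c2\log\frac{10}3>2$. The three terms of $A_1$ are nonnegative, and the first is at most $\frac18(r-1)$. Since $\log z\ge2(z-1)/(z+1)$ and $(z+1)^3\ge27r/4$, the second is at most
\[
c\,\frac{(r-1)^2}{(z+1)^3}\le\tfrac78(1-\nu)(r-1).
\]
By \eqref{eq:Gform} and $(1+\nu)^2\ge4\nu$, the third is at most $\frac23\nu(r-1)$. Thus $0\le A_1\le r-1$, and $A_1^2\le A_2A_0$.

Suppose that $r\le1$. Then $A_0\ge(1-r)^2/3$ and $-\frac{11}{16}\le G\le0$, so $A_2>4.8$. We have $z>0.7$ and
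\[
\tfrac12(1-r)\le1-z\le1-r,\qquad \tfrac12(1-z)^2\le z-1-\log z\le\frac{(1-z)^2}{2z}.
\]
It follows that $A_1\le c\frac{1-z}{2z}(1-r)\le\frac54(1-r)$. By \eqref{eq:Gform} and $1-r\le\frac12$,
\[
-A_1\le(1-r)\Big(6-c+\frac23+(1-r)\Big(\frac{17}{12}-\frac c8\Big)\Big)\le\tfrac54(1-r).
\]
Hence $A_1^2\le\frac{25}{16}(1-r)^2\le1.6(1-r)^2\le A_2A_0$.
\end{proof}

\begin{lemma}\label{lem:S}
Let $\Gamma=\Gamma(a,b)$. There are $s_0\in\mathbb R$ and $c_1,c_2>0$ such that, for all $s\in\mathbb R$ and $p\in[a,b]$,
\[
\sqrt\Gamma\cosh(s-s_0)\le1+s\big(c_1pe^s-c_2(1-p)e^{-s}\big).
\]
\end{lemma}

\begin{proof}
We use $\Gamma>0$, which is proved independently in Section \ref{sec:propG}. The pairs $(Ee^S,Ee^{-S})$ with $S$ admissible form a convex set that contains $(1,1)$. This set is disjoint from the open convex set $\{z_1,z_2>0:z_1z_2>1/\Gamma\}$. Separating the two gives $\ell_1,\ell_2\ge0$, not both zero, such that
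\[
\ell_1Ee^S+\ell_2Ee^{-S}\le2\sqrt{\ell_1\ell_2/\Gamma}
\]
for all admissible $S$. Taking $S=0$ shows that $\ell_1,\ell_2>0$. With $e^{2s_0}=\ell_2/\ell_1$, the inequality reads $\sqrt\Gamma E\cosh(S-s_0)\le1$.

If $S$ is uniform on $\{-s,s\}$ with $s>0$ small, both inequalities in \eqref{eq:adm} are strict. This is Slater's condition, so there are Lagrange multipliers $c_1,c_2\ge0$ such that every bounded $S$ satisfies
\[
\sqrt\Gamma E\cosh(S-s_0)\le1+c_1E[p_*(S)Se^S]-c_2E[(1-p_*(S))Se^{-S}].
\]
Constant $S$ give the claim for $p=p_*(s)$, which minimizes its right side over $[a,b]$. Letting $s\to\pm\infty$ shows that $c_1,c_2>0$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:Q}(a) and \ref{thm:S}(a)}

We treat both scans together and write $P_p$ for either kernel. For the RQGS let $I=[0,1]$ and $\Gamma=8/9$. For the RSGS let $I=[a,b]$ and $\Gamma=\Gamma(a,b)$. Given a measurable $p:\mathsf Z\to I$ and a bounded function $\mu\ge0$, put
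\[
\alpha_1=P_Y((1-p)\mu),\qquad\alpha_2=P_X(p\mu),\qquad\beta_1=P_Y\alpha_2,\qquad\beta_2=P_X\alpha_1 .
\]
Functions with index $1$ depend only on $x$, and those with index $2$ only on $y$. Since $P_X$ and $P_Y$ are self-adjoint, the adjoint of the state-dependent kernel is $P_p^*\mu=\alpha_1+\alpha_2$ for the RSGS and $P_p^*\mu=\beta_1+\beta_2$ for the RQGS.

We first bound the occupation densities of all state-dependent scans. The method is to test against a small power of the density, as in the $L^p$ theory of diffusions with form-bounded drift \cite{KS}.

\begin{lemma}\label{lem:main}
Under the hypotheses of part (a), there are $\delta>0$, $\theta>1$ and $C<\infty$, independent of $p$ and $\mu$, such that $\mu\le1+\theta P_p^*\mu$ implies
\[
\|P_p^*\mu\|_{1+\delta}\le C(1+E\mu).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an identity.} Let $0<\delta\le\frac12$. For each scan we define nonnegative functions $W_i,u_i,\phi,\psi$, a constant $\omega$ and a function $\Lambda$. We write $\bar u=(1-p)u_1+pu_2$.

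For the RSGS, take $s_0,c_1,c_2$ from Lemma \ref{lem:S}, and set
\begin{gather*}
W_i=\alpha_i/c_i,\quad u_i=W_i^\delta/\delta,\quad\phi^2=e^{-s_0}W_1^{1+\delta},\quad\psi^2=e^{s_0}W_2^{1+\delta},\quad\omega=1,\\
\Lambda=u_1\alpha_1+u_2\alpha_2-\bar uP_p^*\mu=\frac{W_1^\delta-W_2^\delta}\delta\big(c_1pW_1-c_2(1-p)W_2\big).
\end{gather*}
For the RQGS, set $W_i=(\alpha_i+\beta_i)/2$ and $\nu_i=\alpha_i/W_i\in[0,2]$, with $\nu_i=1$ if $W_i=0$. Further set
\begin{gather*}
v_i=\frac{W_i^\delta}{\delta\log2},\quad u_i=v_i-W_i^\delta D(\nu_i),\quad\phi^2=W_1^{1+\delta},\quad\psi^2=W_2^{1+\delta},\quad\omega=\frac1{3\sqrt2},\\
\Lambda=u_1\alpha_1+u_2\alpha_2-\bar uP_p^*\mu+v_1(\beta_1-\alpha_2)+v_2(\beta_2-\alpha_1).
\end{gather*}
Here $u_i\ge0$ because $D\le\frac73<2/\log2$. The last two terms of $\Lambda$ have mean zero. In both cases $E[u_1\alpha_1+u_2\alpha_2]=E[\bar u\mu]$, so
\begin{equation}\label{eq:EL}
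E\Lambda=E[\bar u(\mu-P_p^*\mu)]\le E\big[\bar u\,(1+(\theta-1)P_p^*\mu)\big].
\end{equation}

\emph{Step 2: a pointwise bound.} Fix $\sqrt\gamma<\rho<\rho_1<\sqrt\Gamma$. We claim that, for small enough $\delta$,
\begin{equation}\label{eq:point}
\rho_1(\phi^2+\psi^2)\le2\phi\psi+\omega\Lambda
\end{equation}
for all numerical values $W_i\ge0$, $\nu_i\in[0,2]$ and $p\in I$. By homogeneity we may assume $\max\{W_1,W_2\}=1$. Then $\phi^2+\psi^2$ is bounded away from zero. It thus suffices to show that
\[
\Xi:=\omega\Lambda+2\phi\psi-\sqrt\Gamma(\phi^2+\psi^2)
\]
has nonnegative lower limit along every sequence on which $\delta\to0$ and $W_i,\nu_i,p$ converge. Note that $(1-W^\delta)/\delta$ is at most $\log(1/W)$, and that it tends to $\infty$ as $(W,\delta)\to(0,0)$.

Consider the RSGS. If one $W_i$ tends to $0$, then $\Lambda\to\infty$. Otherwise $\Xi$ converges, and its limit is nonnegative by Lemma \ref{lem:S} at $s=\frac12\log(W_1/W_2)$, multiplied by $2\sqrt{W_1W_2}$.

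Consider the RQGS. Here $\Lambda$ is affine in $p$, and it is unchanged when the indices are exchanged and $p$ is replaced by $1-p$. So we may take $p=1$, in which case
\begin{multline*}
\Lambda=\frac{W_2^\delta-W_1^\delta}{\delta\log2}(\nu_2W_2-2W_1)-W_1^{1+\delta}\nu_1D(\nu_1)\\
+W_2^\delta D(\nu_2)\big((2-\nu_1)W_1+2(1-\nu_2)W_2\big).
\end{multline*}
If both $W_i$ have positive limits, then $\Xi/\omega\to W_1\Phi\ge0$ by Lemma \ref{lem:Q} with $R=W_2/W_1$. If $W_2\to0$, or if $W_1\to0$ and $\lim\nu_2>0$, the first term of $\Lambda$ tends to $\infty$ and the others stay bounded. Finally, if $W_1\to0$ and $\nu_2\to0$, the first term is at least $-2W_1\log_2(1/W_1)\to0$. Then $\liminf\Xi/\omega\ge2D(0)-4>0$. This proves \eqref{eq:point}.

\emph{Step 3: integration.} Fix such a $\delta$. By \eqref{eq:point} and Lemma \ref{lem:corr},
\[
(\rho_1-\rho)E[\phi^2+\psi^2]\le2B\|\phi\|_1\|\psi\|_1+\omega E\Lambda .
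\]
Let $W=W_1+W_2$. Then $\phi^2+\psi^2$ is comparable to $W^{1+\delta}$. The quantities $\bar u$, $P_p^*\mu$ and $EW$ are at most constant multiples of $W^\delta$, $W$ and $E\mu$, respectively. So \eqref{eq:EL} and Jensen's inequality give
\[
E[W^{1+\delta}]\le C_1\big((EW)^{1+\delta}+(EW)^\delta+(\theta-1)E[W^{1+\delta}]\big),
\]
where $C_1$ does not depend on $p$, $\mu$ or $\theta$. Take $\theta=1+1/(2C_1)$. Since $W$ is bounded, the last term can be absorbed into the left side, and the lemma follows.
\end{proof}

We now construct the drift function by value iteration. Choose increasing compact sets $K_i\subseteq\mathsf Z$ with $\pi(K_i^c)\le2^{-i}$, and let $V_0=1+\sum_{i\ge1}1_{K_i^c}$. This function is lower semicontinuous, has compact sublevel sets, and has finite moments of all orders. Take $\delta,\theta,C$ from Lemma \ref{lem:main}, and put $r=1+1/\delta$ and $L=C\|V_0\|_r$. Let $TH=\max_{p\in I}P_pH$, where the maximum is attained at an endpoint of $I$. Define
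\[
H_0=0,\qquad H_{t+1}=V_0+\theta(TH_t-L)_+ .
\]
The $H_t$ are integrable and increase with $t$. By Assumption $\mathcal L$ and Fatou's lemma, they are lower semicontinuous.

Fix $N\ge1$. For $0\le t<N$, let $p_t(z)$ be the smaller endpoint that attains $TH_{N-t-1}(z)$. Define bounded functions by
\[
\mu_0=1,\qquad\tilde\mu_t=\mu_t1\{TH_{N-t-1}>L\},\qquad\mu_{t+1}=\theta P_{p_t}^*\tilde\mu_t .
\]
Then
\begin{equation}\label{eq:tele}
E[\mu_tH_{N-t}]=E[\mu_tV_0]+E[\mu_{t+1}H_{N-t-1}]-\theta L\,E\tilde\mu_t .
\end{equation}
Put $\mu=\sum_{t<N}\tilde\mu_t$, and choose a measurable $p:\mathsf Z\to I$ with $p\mu=\sum_{t<N}p_t\tilde\mu_t$. Since $P_p^*\mu$ is linear in the pair $(p\mu,(1-p)\mu)$,
\[
\mu\le\sum_{t<N}\mu_t\le1+\theta P_p^*\mu .
\]
Sum \eqref{eq:tele} over $t<N$, and apply H\"older's inequality and Lemma \ref{lem:main}:
\[
EH_N\le\|V_0\|_r\big(1+\theta C(1+E\mu)\big)-\theta L\,E\mu=\|V_0\|_r(1+\theta C).
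\]
Hence $V=\sup_NH_N$ is integrable. It is lower semicontinuous and at least $V_0$, so its sublevel sets are compact. Monotone convergence gives $V=V_0+\theta(TV-L)_+$ everywhere. Thus \eqref{eq:drift} holds with $\lambda=1/\theta$. \qed

\subsection{Proof of Lemma \ref{lem:ridge}}

Let $\tilde\pi_X,\tilde\pi_Y$ be the marginals of the right side of \eqref{eq:ridge}. They are positive and continuous, so Assumption $\mathcal L$ holds. We have
\[
\tilde\pi_Y(y)=e^{-2y}\int_{-y}^\infty e^{-s}w(s)\,ds+\frac A3e^{-3y}.
\]
Since $e^{-s}\le e^{-y}e^{-2s}$ for $s<-y$, the choice of $A$ gives a constant $C_0$ such that
\begin{equation}\label{eq:marg}
1\le\frac{\tilde\pi_Y(y)}{Z_-e^{-2y}}\le1+C_0e^{-y},\qquad 1\le\frac{\tilde\pi_X(x)}{Z_+e^{-2x}}\le1+C_0e^{-x}.
\end{equation}
The second pair of bounds follows by exchanging $x$ and $y$. Integrating the two terms of \eqref{eq:ridge} separately yields
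\[
E[e^X|y]\le e^y/Z_-+\tfrac32,\qquad E[e^Y|x]\le e^x/Z_++\tfrac32 .
\]
This is $(D_\gamma)$, and $\gamma<1$ by the Cauchy--Schwarz inequality.

The same two terms split the operator $\phi\mapsto E[\phi(X)|y]$ as $T_1+T_2$, where $T_2$ has rank one and $T_21\ne0$. By the Cauchy--Schwarz inequality,
\[
\Big(\iint|\phi(x)\psi(y)|e^{-x-y}w(x-y)\,dx\,dy\Big)^2\le\int\phi^2e^{-2x}dx\int\psi^2e^{-2y}dy .
\]
With \eqref{eq:marg}, this gives $\|T_1\|^2\le\gamma$. Given $\phi$ with mean zero, choose a constant $t$ such that $T_2(\phi+t)=0$. Then
\[
\|E[\phi(X)|y]\|_2^2+t^2=\|T_1(\phi+t)\|_2^2\le\gamma(\|\phi\|_2^2+t^2),
\]
which implies $(C_\gamma)$. \qed

\subsection{Proof of Theorems \ref{thm:Q}(b) and \ref{thm:S}(b)}

We use the density \eqref{eq:ridge}, and compare the sampler with a \emph{free chain} on $\mathbb R^2$ that follows the same scanning rule. In the free chain, an update of $X$ gives the gap $s=x-y$ the density $e^{-s}w(s)/Z_-$. An update of $Y$ gives it the density $e^sw(s)/Z_+$.

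\emph{The free RQGS.} Since $\cosh^2(\frac12\log2)=9/8$, there is $s_1\in(0,\frac12\log2)$ with $\cosh^2s_1>1/\gamma$. Build $w$ from the uniform law on $\{-s_1,s_1\}$. Note that $2e^{-s_1}>e^{s_1}$. So we can fix $\sigma>0$ such that $Z_+Z_->1/\gamma$ and, for all small $\epsilon\ge0$,
\begin{equation}\label{eq:pos}
\int\big(s+(1-\epsilon)\max\{s,0\}+\epsilon\min\{s,0\}\big)e^{-s}w(s)\,ds>0 .
\end{equation}
Suppose that an iteration begins by conditioning on the value $v$. Since $w$ is even, it produces the values $v+\xi_1$ and $v+\xi_1+\xi_2$, where $\xi_1,\xi_2$ are independent with density $e^{-s}w(s)/Z_-$. The next iteration conditions on the larger of these with probability $1-\epsilon$, and otherwise on the smaller. The successive values of $v$ thus form a random walk, whose mean step is positive by \eqref{eq:pos}.

\emph{The free RSGS.} Choose an admissible $S$ with $Ee^SEe^{-S}>1/\gamma$. Mix its law with a small amount of the two-point law from the proof of Lemma \ref{lem:S}, and build $w$ from the mixture with $\sigma$ small. Then $Z_+Z_->1/\gamma$, and $w$ satisfies both inequalities in \eqref{eq:adm} strictly. A maximal run of $X$ updates ends with a gap whose density is proportional to $(1-p_*(s))e^{-s}w(s)$. This gap has positive mean. The following run of $Y$ updates ends with a gap whose density is proportional to $p_*(s)e^sw(s)$. This gap has negative mean. Over the two runs, $y$ increases by the first gap minus the second. Successive pairs of runs are independent and identically distributed up to translation. Their durations and maximal displacements have finite means.

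In both cases, the strong law shows that both coordinates of the free chain tend to $+\infty$ at a linear rate. Lemma \ref{lem:ridge} gives Assumption $\mathcal L$, $(D_\gamma)$ and $(C_\gamma)$.

\emph{The actual sampler.} Consider an update that conditions on a value $v\ge0$. By \eqref{eq:marg}, its density on $[0,\infty)$ is at least $(1+C_0e^{-v})^{-1}$ times that of the free update. Let $v_0,v_1,\dots$ be the values on which the successive single updates of the free chain condition. The two chains can then be coupled to agree forever with probability at least
\[
E\Big[1\{v_t\ge0\text{ for all }t\}\prod_{t\ge0}(1+C_0e^{-v_t})^{-1}\Big].
\]
Given which component is updated first, the law of $(v_t-v_0)_{t\ge0}$ does not depend on $v_0$. This sequence grows linearly almost surely. By dominated convergence, the displayed probability exceeds $\frac12$ for all $v_0\ge v_*$, where $v_*$ is a constant.

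If $v_0\le v_*$, the first two updates put the state in $[v_*,v_*+1]^2$ with probability bounded away from zero, because the conditional densities are positive and continuous. Hence the event $\{X^{(t)},Y^{(t)}\to\infty\}$ has probability bounded away from zero, uniformly in the starting point. The event is shift invariant. By the Markov property and L\'evy's zero--one law, its probability is $1$. \qed

\subsection{Proof of Proposition \ref{prop:G}}\label{sec:propG}

Define $h_\pm>0$ by $h_++h_-=2h$ and $h_+\sqrt{a(1-a)}=h_-\sqrt{b(1-b)}$. Then
\[
ah_+e^{2h}=bh_-,\qquad(1-a)h_+=(1-b)h_-e^{2h}.
\]
So the uniform law on $\{h_+,-h_-\}$ gives equality on both sides of \eqref{eq:adm}. Hence $\Gamma\le\cosh^{-2}h=4\sqrt\kappa/(1+\sqrt\kappa)^2$.

For the lower bound, choose $k_1,k_2>0$ so that the first identity below holds for all $s$. The second then follows from the preceding display.
\begin{align*}
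k_1ae^s-k_2(1-a)e^{-s}&=\frac{\sinh h}{h_+}\sinh(s-h_+),\\
k_1be^s-k_2(1-b)e^{-s}&=\frac{\sinh h}{h_-}\sinh(s+h_-).
\end{align*}
Put $F_\pm(u)=\cosh h\cosh u-(u/h_\pm)\sinh h\sinh u$. The addition formula for $\cosh$ gives
\[
\cosh(s-h_++h)-s\big(k_1p_*(s)e^s-k_2(1-p_*(s))e^{-s}\big)=F_\pm(|s|-h_\pm),
\]
with the upper sign for $s>0$ and the lower sign for $s\le0$. Thus every admissible $S$ satisfies
\begin{equation}\label{eq:F}
\sqrt{Ee^SEe^{-S}}\le E\cosh(S-h_++h)\le\max\{\sup F_+,\sup F_-\}<\infty .
\end{equation}
In particular $\Gamma>0$. The functions $F_\pm$ are even, and
\[
F_\pm'(u)=\frac{\sinh h\sinh u}{h_\pm}\,(h_\pm\coth h-1-u\coth u).
\]
On $(0,\infty)$, the function $u\coth u$ increases from $1$ to $\infty$. So $\sup F_\pm=\cosh h$ if $h_\pm\le2\tanh h$. Since $e^{-2h}\le h_+/h_-\le e^{2h}$, we have $h_\pm\le2h/(1+e^{-2h})$. This is at most $2\tanh h$ when $h\le1-e^{-2h}$. The last inequality holds at $\kappa=24$, and by concavity for all $\kappa\in(1,24]$. This proves (a).

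In (b) we have $h_\pm=h$ and $F_\pm=F$, say. If $h\coth h\le2$, the argument above gives $\Gamma=\cosh^{-2}h=4\epsilon(1-\epsilon)$. Otherwise $F$ is maximized at the stated $u$, which lies in $(0,h)$, and $F(u)>\cosh h$. Let $S$ be symmetric, with $|S|=h\pm u$ with probability $(h\mp u)/(2h)$. Then $E[|S|\sinh(|S|-h)]=0$. By symmetry, both expectations in \eqref{eq:adm} are multiples of this one, so they vanish. Equality therefore holds in the first two inequalities of \eqref{eq:F}, and $\Gamma=F(u)^{-2}$.

Finally, as $\epsilon\to0$ we have $e^{2h}\sim1/\epsilon$ and $u=h-1+o(1)$. Hence
\[
F(u)=\cosh(h-u)+(1-u/h)\sinh h\sinh u\sim\frac{e^{2h-1}}{4h}\sim\frac1{2e\,\epsilon\log(1/\epsilon)},
\]
which gives the stated asymptotics. \qed

\end{document}
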